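\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}

\title{Posterior contraction rates for the hidden layers of deep Gaussian processes in density estimation and classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the posterior of a deep Gaussian process learns its hidden layers. The layers are Mat\'ern processes of non-integer smoothness $\alpha>1$, with or without bounds on their values and derivatives. The input and the hidden layers have dimension $d\ge2$, the output is scalar, and the depth is unknown. In density estimation and classification, for almost every network drawn from the prior, the posterior selects the true depth. It also recovers every hidden layer, locally in $C^1$ norm and up to an isometry, at the rate $n^{-\kappa+o(1)}$, where
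\[
\kappa=\frac{d(\alpha-1)}{(2\alpha+d)(2\alpha+d-2)}.
\]
This exponent is the same for all depths and all hidden layers, and no estimator improves it. For wider hidden layers, we prove that the depth is still selected and that the metric induced by each layer is learned at a polynomial rate.
\end{abstract}

\section{Introduction}

A deep Gaussian process \cite{DL} is a composition
\[
f=Z_H\circ\dots\circ Z_1
\]
of independent Gaussian processes. One reason to use it as a prior is the hope that the intermediate maps $F_h=Z_h\circ\dots\circ Z_1$, the hidden layers, are learned from the data.

The existing theory concerns the output $f$. Bachoc and Lagnoux \cite{BL} condition the layers on bounds for their values and derivatives, and obtain contraction rates in density estimation and classification. Adaptive rates over compositional classes are proved for regression in \cite{FSH,CR}, and inverse problems are treated in \cite{AD}. These results give no information on the posterior of $H$ or of $F_h$, and there is an evident obstacle. For any diffeomorphism $T$, the pairs $(Z_h,Z_{h+1})$ and $(T\circ Z_h,Z_{h+1}\circ T^{-1})$ have the same likelihood. Deep Gaussian processes are therefore regarded as unidentifiable, and the resulting spread of the posterior is called compositional uncertainty \cite{U}.

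We show that, for the Mat\'ern priors of \cite{BL} and for their unconstrained versions, this uncertainty vanishes, locally and up to isometries. We also find the exact exponent at which it does so (Theorems \ref{th:upper} and \ref{th:lower}). The exponent has a simple reading. A sample of size $n$ resolves the roughness of $f$ on $n_*=n^{d/(2\alpha+d)}$ cells. Each cell gives about one observation of the Jacobians of all the hidden layers at once. These Jacobians have smoothness $\alpha-1$, which leads to
\[
n_*^{-(\alpha-1)/(2(\alpha-1)+d)}=n^{-\kappa}.
\]
In particular, a layer far from the output is learned with the same exponent as the last hidden layer. The results hold for almost every network under the prior. The diffeomorphisms above show that they cannot hold for every network.

The closest earlier works estimate one deformation of a stationary or isotropic field from a single noiseless realization \cite{GP,CM,AS,AC}. In particular, Anderes and Chatterjee \cite{AC} consistently recover a planar diffeomorphism that is smoother than the field. We borrow from them, and from \cite{IL}, the use of smoothed quadratic variations. Burdzy \cite{B} showed that an iterated Brownian motion determines its two components up to sign. A reduced effective sample size such as $n_*$ is familiar from volatility estimation under noise \cite{MSH}. To our knowledge, no contraction rate or lower bound was available for the hidden layers of a deep Gaussian process.

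The new difficulty is that an unknown number of equally rough layers contribute, at the same order, to the fluctuations of one scalar function. We separate their contributions through their complex branch points. This idea is reminiscent of Fefferman's reconstruction of a neural network from its output \cite{F}. An identity that comes from the chain rule then gives the order of the layers. For the lower bound, we integrate by parts as in the van Trees inequality \cite{GL}, along a direction that deforms one hidden layer and almost undoes the deformation in the next. The main part of this direction is a rotation of white noise, which leaves the prior invariant.

Section \ref{sec:setting} describes the priors. Section \ref{sec:main} states the main results, and Section \ref{sec:wide} deals with wider layers. Appendix \ref{app:inter} collects intermediate results, and Appendix \ref{app:proofs} contains the remaining proofs.

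\section{Setting and preliminary notation}\label{sec:setting}

\subsection{Deep Mat\'ern priors with or without constraints}

Fix $d\ge2$ and a non-integer $\alpha>1$. Set $m=\lfloor\alpha\rfloor$ and $\sigma=\alpha+d/2$. The Mat\'ern covariance is
\begin{equation}\label{eq:k}
k(v)=\int_{\R^d}\frac{e^{i\xi\cdot v}}{(1+|\xi|^2)^{\sigma}}\,d\xi=E_0(|v|^2)+c\,|v|^{2\alpha}E_1(|v|^2).
\end{equation}
Here $E_0,E_1$ are entire functions, $E_1(0)=1$ and $c\ne0$, by the series expansion of the modified Bessel function. The corresponding centered Gaussian process has paths that are locally $C^{\alpha'}$ for all $\alpha'<\alpha$. Its reproducing kernel Hilbert space is the Sobolev space of order $\sigma$ (see \cite{VZ}).

A \emph{network} $\theta$ consists of a depth $H\ge1$, of maps $Z_1,\dots,Z_{H-1}\colon\R^d\to\R^d$ and of a map $Z_H\colon\R^d\to\R$. Let $P_H$ be the law under which all the components $Z_{h,i}$ are independent Mat\'ern processes. We consider any prior
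\begin{equation}\label{eq:prior}
\Pi=\sum_{H\ge1}\pi_H\Pi_H,\qquad \Pi_H\ll P_H,
\end{equation}
that does not depend on $n$. The choice $\Pi_H=P_H$ gives the usual deep Gaussian process. The constrained prior of \cite{BL} is obtained by conditioning $P_H$ on
\[
\|Z_{h,i}\|_{\infty,[-1,1]^d}\le1\quad(h<H),\qquad
\|\partial_jZ_{h,i}\|_{\infty,[-1,1]^d}\le K_{h,i,j}\quad(h\ge2).
\]
This event has positive probability for all positive constants $K_{h,i,j}$ \cite{BL}.

\subsection{The metric of a hidden layer}

Let $F_0=\mathrm{id}$, $F_h=Z_h\circ F_{h-1}$ and $f=F_H$. Rotating the output of a layer, and rotating back the input of the next one, preserves both $f$ and $P_H$. We therefore describe the hidden layer $h<H$ by
\[
G_h(x)=DF_h(x)^\top DF_h(x),
\]
where $DF_h$ is the Jacobian matrix. This is the metric that the layer induces on the input space. Where it is invertible, it determines $F_h$ locally up to an isometry.

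\section{Posterior contraction in density estimation and classification}\label{sec:main}

\subsection{The two models}

In \emph{density estimation}, the data $\D_n$ are independent variables $X_1,\dots,X_n$ with density
\[
g=e^f\Big/\int_{[-1,1]^d}e^f
\]
on $[-1,1]^d$. In \emph{classification}, they are independent pairs $(X_i,Y_i)$ with $Y_i\in\{0,1\}$ and
\[
\P(Y_i=1\mid X_i=x)=g(x)=\Psi(f(x)).
\]
In the latter model, $X_i$ has a fixed density $\nu$ on $[-1,1]^d$, bounded away from $0$ and $\infty$. The link $\Psi\colon\R\to(0,1)$ is smooth, with $\Psi'>0$ and $\Psi'/(\Psi(1-\Psi))$ bounded. The logistic link is an example.

The subscript $0$ refers to the true network $\theta_0$. We write $\P$ for the joint law under which $\theta_0\sim\Pi$ and the data are generated from $\theta_0$. Thus ``$\P$-almost surely'' means: for $\Pi$-almost every $\theta_0$, almost surely under the law of the data given $\theta_0$. Throughout,
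\[
\kappa=\frac{d(\alpha-1)}{(2\alpha+d)(2\alpha+d-2)}.
\]

\subsection{Contraction on the depth and on the hidden layers}

\begin{theorem}\label{th:upper}
Consider either model and a prior of the form \eqref{eq:prior}. There is an open set $\mathcal U=\mathcal U(\theta_0)\subset(-1,1)^d$ that contains each fixed point of $(-1,1)^d$ with probability one, and hence almost surely has full Lebesgue measure, with the following property. $\P$-almost surely, for every compact $B\subset\mathcal U$ and every $\eta>0$,
\[
\Pi\Bigl(H=H_0,\ \max_{h<H_0}\,\sup_{x\in B}|G_h(x)-G_{0,h}(x)|\le n^{-\kappa+\eta}\Bigm|\D_n\Bigr)\underset{n\to\infty}{\longrightarrow}1.
\]
\end{theorem}

\begin{corollary}\label{cor:maps}
$\P$-almost surely, every point of $\mathcal U$ has a neighborhood $\mathcal V$ such that, for every $\eta>0$,
\[
\Pi\Bigl(H=H_0,\ \max_{h<H_0}\,\inf_{I}\|F_h-I\circ F_{0,h}\|_{C^1(\mathcal V)}\le n^{-\kappa+\eta}\Bigm|\D_n\Bigr)\underset{n\to\infty}{\longrightarrow}1,
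\]
where $I$ ranges over the isometries of $\R^d$.
\end{corollary}

\subsection{Optimality of the exponent}

\begin{theorem}\label{th:lower}
Consider either model and a prior of the form \eqref{eq:prior}. Fix $j\ge1$, $x\in(-1,1)^d$ and $\eta>0$. Every sequence of estimators $\widehat T_n$, possibly randomized, satisfies
\[
\P\bigl(H_0>j,\ |\widehat T_n-\tr G_{0,j}(x)|\le n^{-\kappa-\eta}\bigr)\underset{n\to\infty}{\longrightarrow}0.
\]
This remains true if the estimator is given $H_0$ and all the maps $Z_{0,h}$ with $h\notin\{j,j+1\}$.
\end{theorem}

One may compute $\widehat T_n$ from a posterior draw. Hence, in Theorem \ref{th:upper} and Corollary \ref{cor:maps}, the exponent $\kappa$ cannot be increased for any hidden layer, on any set of true networks of positive prior probability. Knowing the rest of the network does not increase it either.

For comparison, $\nabla f$ can be estimated with the exponent $(\alpha-1)/(2\alpha+d)$. For a hidden layer, this exponent is multiplied by $d/(2\alpha+d-2)<1$, whatever the position of the layer.

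\section{Wider hidden layers}\label{sec:wide}

Now let $Z_h$ map $\R^{d_h}$ to $\R^{d_{h+1}}$, with $d_1=d$, $d_{H+1}=1$ and arbitrary widths $d_2,\dots,d_H\ge d$. Every component has the radial covariance given by the right-hand side of \eqref{eq:k}, which is a Mat\'ern covariance in each dimension. In \eqref{eq:prior}, the sum may now run over both the depth and the widths. The metrics $G_h$ are defined as before.

\begin{theorem}\label{th:wide}
There is $\kappa'>0$, depending only on $\alpha$ and $d$, such that in either model, for every $x\in(-1,1)^d$, $\P$-almost surely,
\[
\Pi\Bigl(H=H_0,\ \max_{h<H_0}|G_h(x)-G_{0,h}(x)|\le n^{-\kappa'}\Bigm|\D_n\Bigr)\underset{n\to\infty}{\longrightarrow}1.
\]
\end{theorem}

Here the chain rule no longer orders the layers, and we use a second round of quadratic variations instead. We do not claim that $\kappa'$ is optimal.

\section{Conclusion}

The likelihood does not distinguish the factorizations of $f$, but the roughness of the prior does. As a result, the posterior learns the depth and the hidden layers, and we have found the exact exponent when the widths equal the input dimension. Bounds on values and derivatives have no effect on this exponent.

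Our arguments do not cover $d=1$, widths smaller than $d$, integer $\alpha$, or layers of unequal smoothness. The optimal rates for wide layers, and for $F_h$ in the uniform norm rather than the $C^1$ norm, are not determined here.

\appendix

\section{Preliminary notation and intermediate results}\label{app:inter}

This appendix applies to all widths $d_h\ge d$. We set
\[
\delta=n^{-1/(2\alpha+d)},\qquad r=\delta^{d/(2\alpha+d-2)},\qquad \eps=n^{-\kappa},
\]
so that $\delta\ll r\ll1$ and
\begin{equation}\label{eq:scales}
\eps=r^{\alpha-1}=(\delta/r)^{d/2},\qquad \delta^{2\sigma}=1/n.
\end{equation}
We write $a_n\preceq b_n$ if $a_n=O(n^\eta b_n)$ for every $\eta>0$. The number $\alpha'\in(m,\alpha)$ can be taken arbitrarily close to $\alpha$. Constants $C$ may change from line to line.

Fix a smooth even function $K$, supported in the unit ball, with $\int K=1$ and $\int u^aK(u)\,du=0$ for $1\le|a|\le m$. Let $K_\ell=\ell^{-d}K(\cdot/\ell)$. Fix an integer $N\ge2\alpha+d$. A \emph{filter} is a function $\mu\in C_c^\infty(\R^d)$ that is orthogonal to all polynomials of degree less than $N$. For a continuous even function $\phi$, put
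\[
\langle\phi\rangle_\mu=\iint\mu(u)\mu(u')\phi(u-u')\,du\,du'.
\]

\subsection{Separating the layers}

For a symmetric matrix $M$, write $M[u]=u^\top Mu$. A tuple $M=(M_1,\dots,M_H)$ of $d\times d$ matrices is \emph{separated} if they are positive definite and pairwise non-proportional. Define
\[
S_\mu(M)=\Bigl\langle\sum_{h=1}^HM_h[\cdot]^\alpha\Bigr\rangle_\mu .
\]

\begin{lemma}\label{lem:sep}
Let $M$ be separated and let $R_1,\dots,R_H$ be even polynomials. Assume that $\phi=\sum_hR_h\,M_h[\cdot]^{\alpha-2}$ extends continuously to $0$ and that $\langle\phi\rangle_\mu=0$ for all filters. Then $R_1=\dots=R_H=0$.
\end{lemma}

\begin{proof}
By polarization, $\iint\mu(u)\mu'(u')\phi(u-u')\,du\,du'=0$ for any two filters. Derivatives of order $N$ of test functions are filters. Hence all derivatives of order $2N$ of the distribution $\phi$ vanish, and $\phi$ is a polynomial.

For generic $a,b\in\R^d$, the real quadratics $t\mapsto M_h[a+tb]$ have non-real roots and are pairwise non-proportional. This is where $d\ge2$ is used. Their roots are therefore all distinct. Continue $\phi(a+tb)$ analytically along a loop around one root of the $h$-th quadratic. The $h$-th term is multiplied by $e^{2\pi i\alpha}\ne1$, while the other terms and their polynomial sum $\phi$ are unchanged. Thus $R_h$ vanishes on a generic line.
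\end{proof}

\begin{lemma}\label{lem:inv}
Let $\mathcal K$ be a compact set of separated tuples, of finitely many lengths. There are a finite set $\mathcal M$ of filters and a constant $C$ such that the following holds for all $M,M'\in\mathcal K$.
\begin{enumerate}
\item[(i)] If $e=\max_{\mu\in\mathcal M}|S_\mu(M)-S_\mu(M')|\le1/C$, then $M$ and $M'$ have the same length, and $\max_h|M_h-M'_{\pi(h)}|\le Ce$ for some permutation $\pi$.
\item[(ii)] For all quadratic forms $q_1,\dots,q_H$,
\[
\max_h|q_h|\le C\max_{\mu\in\mathcal M}\Bigl|\Bigl\langle\sum_hq_h(\partial)\,M_h[\cdot]^\alpha\Bigr\rangle_\mu\Bigr|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a dense sequence of filters. Suppose that, for every $l$, (i) fails for the first $l$ filters and $C=l$, at a pair $(M^l,M'^l)$. Along a subsequence, these pairs converge to $(M,M')$ with $S_\mu(M)=S_\mu(M')$ for all filters. After grouping proportional matrices, Lemma \ref{lem:sep} shows that $M'$ is a permutation of $M$. Reorder $M'^l$ accordingly. Along a further subsequence, $(M^l-M'^l)/|M^l-M'^l|$ converges to some $\dot M\ne0$. The failure of (i) gives $\langle\sum_h\dot M_h[\cdot]M_h[\cdot]^{\alpha-1}\rangle_\mu=0$ for all filters, which contradicts Lemma \ref{lem:sep}.

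If (ii) fails, the same compactness argument gives a positive definite $M_h$ and a form $q\ne0$ with $q(\partial)M_h[\cdot]^\alpha=0$. After a linear change of variables, $M_h$ is the identity, and
\[
q(\partial)|u|^{2\alpha}=2\alpha|u|^{2\alpha-4}\bigl(|u|^2\tr q+(2\alpha-2)q(u)\bigr).
\]
Taking the trace of the form in parentheses gives $\tr q=0$, and then $q=0$, a contradiction.
\end{proof}

\subsection{Estimating the local roughness}

Let $J_h(x)=DZ_h(F_{h-1}(x))$, and define $b_H=1$ and $b_{h-1}=J_h^\top b_h$. Then $\nabla f=DF_h^\top b_h$ for every $h$. We associate with a network the functions
\begin{equation}\label{eq:M}
\lambda_h=|b_h|^2\quad(0\le h\le H),\qquad M_h=\lambda_h^{1/\alpha}G_{h-1}\quad(1\le h\le H).
\end{equation}
In the next two statements, and in their proofs, we drop the subscript $0$ of the true network.

\begin{proposition}\label{prop:est}
Let $\mu$ be a filter, let $B\subset(-1,1)^d$ be compact, and let $B_n\subset B$ be finite sets whose size grows at most polynomially. There are statistics $\widehat{\nabla f}(x)$ and $\widehat S_\mu(x)$ such that
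\[
\max_{x\in B_n}\Bigl(|\widehat{\nabla f}(x)-\nabla f(x)|+|\widehat S_\mu(x)-S_\mu(M(x))|\Bigr)\preceq\eps,
\]
$\P$-almost surely on the event that $DF_h(x)$ is injective for all $x\in B$ and $h<H$.
\end{proposition}

\subsection{From estimators to the posterior}

The following lemma is a quantitative form of Doob's consistency argument.

\begin{lemma}\label{lem:doob}
Let $\A_l$ and $\A$ be sets of networks with $1_{\A_l}\to1_\A$ $\Pi$-almost surely. Assume that $1_\A(\theta)$ is almost surely a function of the infinite data sequence $\D_\infty$. Let $\mathcal C_{n,l}$ be sets of networks depending on $\D_n$, such that almost surely on $\{\theta\in\A_l\}$ we have $\theta\in\mathcal C_{n,l}$ for all large $n$. Then, almost surely on $\{\theta\in\A\}$,
\[
\lim_{l\to\infty}\lim_{n\to\infty}\Pi(\A_l\cap\mathcal C_{n,l}\mid\D_n)=1.
\]
\end{lemma}

\begin{proof}
If uniformly bounded variables $\zeta_n$ converge almost surely to $\zeta$, then $\E[\zeta_n\mid\D_n]\to\E[\zeta\mid\D_\infty]$ almost surely \cite[Theorem 2]{BD}. Hence the inner limit is $\P(\theta\in\A_l\mid\D_\infty)$. It tends to $1_\A(\theta)$ by dominated convergence.
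\end{proof}

For large $l$, and then large $n$, the true network belongs to $\A_l\cap\mathcal C_{n,l}$. To obtain a contraction rate, it thus suffices to compare any two networks in this set, for fixed $l$ and large $n$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:est}}\label{ssec:est}

By absolute continuity, we may assume that the network has law $P_H$. In both models, $g=\psi\circ f$ for a smooth $\psi$, and $\psi'\circ f=\omega\circ g$ for a known smooth positive function $\omega$. Namely, $\omega(t)=t$ in density estimation and $\omega=\Psi'\circ\Psi^{-1}$ in classification.

Choose $\gamma_1,\dots,\gamma_{m+1}$ with $\sum_l\gamma_l=1$ and $\sum_l\gamma_ll^i=0$ for $1\le i\le m$. Define
\[
W_\delta(y)=\delta^{-\alpha}\int\mu(u)g(y+\delta u)\,du,\qquad
Q(x)=\sum_{l=1}^{m+1}\gamma_l\int K_r(y-x)W_{l\delta}(y)^2\,dy.
\]
Since $g$ is $C^{\alpha'}$, we have $|W_\delta|\preceq1$. In Steps 1 to 3, we prove that
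\begin{equation}\label{eq:Q}
\max_{x\in B_n}\bigl|Q(x)-c\,\omega(g(x))^2S_\mu(M(x))\bigr|\preceq\eps.
\end{equation}
The constants may depend on the network. They are uniform over $x\in B$ and $|y-x|\le r$, and all estimates also hold with $l\delta$ in place of $\delta$.

\medskip\noindent\emph{Step 1: linearization.}
Write $Z_h=\mathcal P_h+R_h$, where $\mathcal P_h$ is the Taylor polynomial of degree $m$ at $F_{h-1}(x)$. Put $\rho_h=R_h\circ F_{h-1}$. The recursion $F_h=\mathcal P_h(F_{h-1})+\rho_h$ gives
\[
g(y)=\Gamma\bigl(y,\rho_1(y),\dots,\rho_H(y)\bigr),
\]
where $\Gamma$ is smooth, with derivatives bounded near $(x,0)$ uniformly in $x$.

On bounded sets, the function $v\mapsto R_h(F_{h-1}(x)+rv)$ has $C^{\alpha'}$ norm $O(r^{\alpha'})$, and the function $u\mapsto(F_{h-1}(x+ru)-F_{h-1}(x))/r$ has $C^{\alpha'}$ norm $O(1)$. Since $\alpha'>1$, their composition $\rho_h(x+r\,\cdot)$ has $C^{\alpha'}$ norm $O(r^{\alpha'})$.

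Let $\beta_h$ be the Taylor polynomial of degree $m$, at $x$, of $y\mapsto\partial_{\rho_h}\Gamma(y,0)$. By the chain rule, $\beta_h(x)=\omega(g(x))b_h(x)$. As $C^{\alpha'}$ is an algebra, Taylor's formula gives
\[
g=\Gamma(\cdot,0)+\sum_h\beta_h\cdot\rho_h+\mathcal E,\qquad
\|\mathcal E(x+r\,\cdot)\|_{C^{\alpha'}(|u|\le2)}=O(r^{2\alpha'}).
\]
The contribution of $\mathcal E$ to $W_\delta(y)$ is $O(\delta^{-\alpha}(\delta/r)^{\alpha'}r^{2\alpha'})=O(\delta^{\alpha'-\alpha}r^{\alpha'})$. That of a function with bounded derivatives of order $N$, such as $\Gamma(\cdot,0)$, is $O(\delta^{N-\alpha})$.

Let $\Phi_{h,y}$ be the Taylor polynomial of degree $m$ of $F_{h-1}$ at $y$. At $y+\delta u$, it differs from $F_{h-1}$ by $O(\delta^{\alpha'})$. Moreover, $|DR_h|=O(r^{\alpha'-1})$ within distance $O(r)$ of $F_{h-1}(x)$. Hence
\[
\rho_h(y+\delta u)=(Z_h-\mathcal P_h)\bigl(\Phi_{h,y}(y+\delta u)\bigr)+O(r^{\alpha'-1}\delta^{\alpha'}).
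\]
The polynomial $\beta_h\cdot(\mathcal P_h\circ\Phi_{h,y})$ contributes $O(\delta^{N-\alpha})$. Letting $\alpha'$ approach $\alpha$ and using \eqref{eq:scales}, we obtain
\begin{equation}\label{eq:lin}
\Bigl|W_\delta(y)-\sum_hU_h(y)\Bigr|\preceq\eps,\qquad
U_h(y)=\delta^{-\alpha}\int\mu(u)\,\beta_h(y+\delta u)\cdot Z_h\bigl(\Phi_{h,y}(y+\delta u)\bigr)\,du.
\end{equation}

\medskip\noindent\emph{Step 2: concentration.}
The polynomial $\beta_h$ depends on the whole network. We remove this dependence by expanding it in monomials. Then $U_h$ is a linear combination, with bounded coefficients that do not depend on $y$, of the processes
\[
U_{h,i,a}(y)=\delta^{-\alpha}\int\mu(u)(y+\delta u-x)^aZ_{h,i}\bigl(\Phi_{h,y}(y+\delta u)\bigr)\,du,\qquad|a|\le m.
\]
Each of them satisfies $|U_{h,i,a}|\preceq1$ pathwise. Given $Z_1,\dots,Z_{h-1}$, they are centered Gaussian. We claim that their conditional covariances satisfy
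\begin{equation}\label{eq:cov}
\bigl|\mathrm{Cov}\bigl(U_{h,i,a}(y),U_{h,i',a'}(y')\bigr)\bigr|\le C(1+|y-y'|/\delta)^{-d-1},
\end{equation}
where $C$ depends only on $Z_1,\dots,Z_{h-1}$.

In the variance, the term $E_0$ of \eqref{eq:k} contributes $O(\delta^{2N-2\alpha})$ and the other term contributes $O(1)$. This proves \eqref{eq:cov} when $|y-y'|=O(\delta)$. Now let $\ell=|y-y'|$ exceed a large multiple of $\delta$. For large $n$, the map $F_{h-1}$ is bi-Lipschitz on the ball of radius $r$ around $x$. So $k$ is evaluated at vectors of norm comparable to $\ell$, where its derivatives of order at most $2N$ are $O(\ell^{2\alpha-2N})$. The vanishing moments in both variables bound the covariance by $C(\delta/\ell)^{2N-2\alpha}$. This proves \eqref{eq:cov}.

The integral of the right-hand side of \eqref{eq:cov} against $|K_r(y-x)K_r(y'-x)|$ is $O((\delta/r)^d)=O(\eps^2)$. Consider
\[
\int K_r(y-x)\,U_{h,i,a}(y)\,U_{h',i',a'}(y)\,dy,\qquad h'\le h,
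\]
conditionally on $Z_1,\dots,Z_{h-1}$. If $h'=h$, it is a Gaussian quadratic form, with variance $O(\eps^2)$ by Isserlis' formula. If $h'<h$, it is centered Gaussian with variance $\preceq\eps^2$. All moments of a Gaussian polynomial of degree at most two are controlled by its second moment. Hence a deviation of $n^\eta\eps$ from the conditional mean has conditional probability smaller than any power of $1/n$. A union bound over $B_n$, the Borel--Cantelli lemma and \eqref{eq:lin} give
\[
\max_{x\in B_n}\Bigl|\int K_r(y-x)\Bigl(W_\delta(y)^2-\sum_hV_h(y,\delta)\Bigr)dy\Bigr|\preceq\eps,
\]
where
\[
V_h(y,\delta)=\delta^{-2\alpha}\iint\mu(u)\mu(u')\,\beta_h(y+\delta u)\cdot\beta_h(y+\delta u')\,k\bigl(\Phi_{h,y}(y+\delta u)-\Phi_{h,y}(y+\delta u')\bigr)\,du\,du'.
\]

\medskip\noindent\emph{Step 3: bias.}
The term $E_0$ again contributes $O(\delta^{2N-2\alpha})$. Within distance $O(\delta)$ of $y$, both $D\Phi_{h,y}$ and $D\Phi_{h,x}$ equal $DF_{h-1}+O(r^{\alpha'-1})$. Therefore $V_h=\widetilde V_h+O(r^{\alpha'-1})$, with
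\[
\widetilde V_h(y,\delta)=c\iint\mu(u)\mu(u')\,\beta_h(y+\delta u)\cdot\beta_h(y+\delta u')\,|A(u-u')|^{2\alpha}E_1\bigl(\delta^2|A(u-u')|^2\bigr)\,du\,du'
\]
and $A=\int_0^1D\Phi_{h,x}\bigl(y+\delta(tu+(1-t)u')\bigr)dt$. The matrix $A$ is uniformly injective. Factoring out $|u-u'|^{2\alpha}$, we see that $\widetilde V_h$ is smooth in $(y,\delta)$ near $(x,0)$, with uniformly bounded derivatives. The choice of $K$ and of the $\gamma_l$ then yields
\[
\sum_l\gamma_l\int K_r(y-x)\widetilde V_h(y,l\delta)\,dy=\widetilde V_h(x,0)+O(r^{m+1}).
\]
By \eqref{eq:M}, $\widetilde V_h(x,0)=c\,\omega(g(x))^2\langle M_h(x)[\cdot]^\alpha\rangle_\mu$. This proves \eqref{eq:Q}.

\medskip\noindent\emph{Step 4: sampling error.}
In density estimation, set $Y_i=1$ and $\nu=1$. In both models, the average of $Y_i\varphi(X_i)/\nu(X_i)$ over one half of the sample is unbiased for $\int\varphi g$. By Bernstein's inequality, for any $p$, its error is at most
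\begin{equation}\label{eq:bern}
C_p\log n\,\bigl(n^{-1/2}\|\varphi\|_2+n^{-1}\|\varphi\|_\infty\bigr)
\end{equation}
with probability $1-O(n^{-p})$.

Take $\varphi=\delta^{-\alpha-d}\mu((\cdot-y)/\delta)$. The two halves give independent unbiased estimators $\widehat W^1_\delta(y)$ and $\widehat W^2_\delta(y)$ of $W_\delta(y)$. Here $\|\varphi\|_2=O(\sqrt n)$ and $\|\varphi\|_\infty=o(n)$. A union bound over a polynomially fine grid gives $|\widehat W^i_\delta|\preceq1$, uniformly near $B$.

Define $\widehat Q$ by replacing $W_{l\delta}^2$ with $\widehat W^1_{l\delta}\widehat W^2_{l\delta}$, and write
\[
\widehat W^1\widehat W^2-W^2=(\widehat W^1-W)\widehat W^2+W(\widehat W^2-W).
\]
Given the second half of the sample, the integral of the first term against $K_r(\cdot-x)$ is the sampling error for
\[
\varphi(t)=\delta^{-\alpha-d}\int K_r(y-x)\widehat W^2_\delta(y)\,\mu\bigl((t-y)/\delta\bigr)\,dy.
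\]
This function satisfies $\|\varphi\|_\infty\preceq\delta^{-\alpha}r^{-d}$ and has a support of volume $O(r^d)$. So \eqref{eq:bern} is $\preceq(\delta/r)^{d/2}=\eps$. The second term is treated in the same way, with $W$ in place of $\widehat W^2$. Hence $\max_{B_n}|\widehat Q-Q|\preceq\eps$ almost surely.

Finally, the estimator $\widehat g$ with kernel $K_\delta$ satisfies $|\widehat g-g|\preceq\delta^\alpha$ and $|\nabla\widehat g-\nabla g|\preceq\delta^{\alpha-1}\le\eps$ on $B_n$, by \eqref{eq:bern} and Taylor's formula. We take $\widehat{\nabla f}=\nabla\widehat g/\omega(\widehat g)$ and $\widehat S_\mu=\widehat Q/(c\,\omega(\widehat g)^2)$, with arbitrary values where these are undefined. \qed

\subsection{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor:maps}}\label{ssec:upper}

\noindent\emph{Step 1: an identity that orders the layers.}
Suppose that $M(x)$ is separated, and put $t_h=\nabla f^\top M_h^{-1}\nabla f$ at $x$. The matrix $DF_{h-1}$ is square and invertible, and $\nabla f=DF_{h-1}^\top b_{h-1}$. Thus $\nabla f^\top G_{h-1}^{-1}\nabla f=\lambda_{h-1}$, and
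\begin{equation}\label{eq:rec}
\lambda_H=1,\qquad\lambda_{h-1}=t_h\lambda_h^{1/\alpha},\qquad G_{h-1}=\lambda_h^{-1/\alpha}M_h.
\end{equation}
So the metrics are smooth functions of $\nabla f$ and of the ordered tuple $M$. Since $\lambda_0=|\nabla f|^2$, the recursion also gives
\begin{equation}\label{eq:order}
\sum_{h=1}^H\alpha^{1-h}\log t_h=\log|\nabla f|^2.
\end{equation}
Call the pair $(\nabla f,M)$ \emph{generic} if $\nabla f\ne0$, $M$ is separated, and the $H!$ sums $\sum_h\alpha^{1-h}\log t_{\pi(h)}$ are distinct. This is an open condition. Let $\mathcal U(\theta)$ be the set of $x\in(-1,1)^d$ where it holds.

Fix $x$. Under $P_H$, by stationarity and isotropy, $J_1(x),\dots,J_H(x)$ are independent matrices with i.i.d.\ centered Gaussian entries. Given $J_1,\dots,J_{h-1}$, the matrix $G_h$ has a nondegenerate Wishart law. Hence $M(x)$ is almost surely separated. The ratios $\lambda_{h-1}/\lambda_h$ are independent multiples of $\chi^2_d$ variables. So $(\log t_h)_h$ has a density on $\R^H$, and the $H!$ sums are almost surely distinct. Thus $x\in\mathcal U(\theta)$ almost surely.

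\medskip\noindent\emph{Step 2: comparing two networks.}
Let $B\subset(-1,1)^d$ be a point or a closed ball, and let $B_n$ be a $1/n$-net of $B$ of polynomial size. Let $(\mathcal K_l)$ be an exhaustion by compact sets of the generic pairs of all depths. Put $s_0=\min(1,\alpha-1)/2$, so that $s_0>\kappa$.

Let $\A_l$ be the set of networks such that $(\nabla f,M)\in\mathcal K_l$ on $B$, and such that every $DF_h$ has $C^{s_0}$ norm at most $l$ on $[-1,1]^d$. Up to a null set, $\A_l$ increases to $\A=\{B\subset\mathcal U(\theta)\}$. Let $\mathcal M_l$ be the set of filters given by Lemma \ref{lem:inv} for the tuples in $\mathcal K_l$. Put $e=n^{\eta/2}\eps$, where we may assume $\eta<\kappa$. Let $\mathcal C_{n,l}$ be the set of networks with
\[
|\widehat{\nabla f}(x)-\nabla f(x)|+|\widehat S_\mu(x)-S_\mu(M(x))|\le e\qquad\text{for all }x\in B_n,\ \mu\in\mathcal M_l.
\]
By Proposition \ref{prop:est}, these sets satisfy the condition of Lemma \ref{lem:doob}.

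Take $\theta,\theta'\in\A_l\cap\mathcal C_{n,l}$ and $x\in B_n$, with $n$ large. By Lemma \ref{lem:inv}, $H=H'$ and $M'_{\pi(h)}=M_h+O(e)$ at $x$ for some permutation $\pi$. Also $\nabla f'=\nabla f+O(e)$, so $t'_{\pi(h)}=t_h+O(e)$. Applying \eqref{eq:order} to both networks gives
\[
\sum_h\alpha^{1-h}\log t'_{\pi(h)}=\sum_h\alpha^{1-h}\log t'_h+O(e).
\]
On $\mathcal K_l$, the gaps between the $H!$ sums are bounded below. Hence $\pi$ is the identity. By \eqref{eq:rec}, $G'_h=G_h+O(e)$ on $B_n$, and the H\"older bound extends this to $B$.

\medskip\noindent\emph{Step 3: the posterior.}
If $B$ is a point, then $\Pi(\A)=1$ and Lemma \ref{lem:doob} applies. In particular, the posterior is consistent for $(H,\nabla f(x),M(x))$ at every rational $x$. These quantities are therefore almost surely functions of $\D_\infty$. By continuity in $x$, so is $1_\A(\theta)$ for any ball $B$.

Lemma \ref{lem:doob} now applies to balls, and gives the rate on the event $B\subset\mathcal U(\theta_0)$. Every compact subset of $\mathcal U(\theta_0)$ is covered by finitely many rational closed balls contained in $\mathcal U(\theta_0)$. This proves Theorem \ref{th:upper}.

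\medskip\noindent\emph{Step 4: the maps.}
We use John's rigidity theorem \cite{J} (see also \cite{FJM}). If $T$ is a $C^1$ map from a cube of $\R^d$ to $\R^d$ and $e=\sup|DT^\top DT-\mathrm{Id}|$ is small enough, then for each $p<\infty$ there is an orthogonal matrix $O$ with $\|DT-O\|_{L^p}\le C_pe$.

Near a point of $\mathcal U(\theta_0)$, the map $F_{0,h}$ has a local inverse, defined on a small cube. Apply John's theorem to $T=F_h\circ F_{0,h}^{-1}$. By Theorem \ref{th:upper}, $e=O(n^{-\kappa+\eta})$ with posterior probability tending to one. The $C^{s_0}$ norms of $DF_h$, and hence of $DT$, are tight under the posteriors by Lemma \ref{lem:doob}. Interpolation between $L^p$ and $C^{s_0}$ gives $\|DT-O\|_\infty\le Ce^{s_0/(s_0+d/p)}$. Taking $p$ large and integrating proves Corollary \ref{cor:maps}. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We use Gaussian integration by parts in the following form \cite[Section 1.3]{N}. Consider a Gaussian element with Cameron--Martin space $\HH$. Every $\HH$-valued variable $v$ in the Malliavin--Sobolev space $\mathbb D^{1,2}$, with derivative $\mathsf Dv\colon\HH\to\HH$, has a divergence $\Div v$ such that
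\begin{equation}\label{eq:ibp}
\E[\partial_v\Theta]=\E[\Theta\Div v]\quad(\Theta\in\mathbb D^{1,2}),\qquad
\E(\Div v)^2=\E\|v\|_\HH^2+\E\tr(\mathsf Dv\circ\mathsf Dv).
\end{equation}

By absolute continuity and dominated convergence, it suffices to work under $P_H$ with $H>j$, conditionally on $Z_1,\dots,Z_{j-1}$. Constants may depend on these maps. We drop the subscript $0$ and write
\[
Z=Z_j,\qquad p=F_{j-1}(x),\qquad y_*=Z(p),\qquad T=\tr G_j(x).
\]
Let $\tau_0$ be a smooth vector field supported in the unit ball, with $\tau_0(y)=y$ near $0$, and let $\tau=r\tau_0(\cdot/r)$. Moving $Z$ in the direction $\tau(Z-y_*)$, and $Z_{j+1}$ in the direction $-DZ_{j+1}\,\tau(\cdot-y_*)$, changes $T$ but not $f$, to first order. These directions are too rough to lie in $\HH$. We approximate them by directions $v$ and $w$ whose divergences are of order $1/\eps$.

\medskip\noindent\emph{Step 1: volume estimates.}
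The increment $Z(z)-Z(p)$ is an isotropic Gaussian vector with standard deviation at least $C^{-1}\min(|z-p|,1)$. Hence
\[
\E|Z(z)-Z(p)|^{-q}\le C(1+|z-p|^{-q})\qquad(0<q<d).
\]
Applying this bound successively to the earlier layers, we see that almost surely
\begin{equation}\label{eq:neg}
\int_{[-1,1]^d}|F_{j-1}(x')-p|^{-q}\,dx'<\infty\qquad(0<q<d).
\end{equation}
Let $\chi\in C_c^\infty(\R^d)$ be equal to $1$ near $F_{j-1}([-1,1]^d)$. Let $\mathcal B$ be a ball containing the $2$-neighborhood of its support, and put $L=1+\|Z\|_{C^{\alpha'}(\mathcal B)}$. This variable has moments of all orders. For a large constant $C_0$, define
\[
\mathcal N=\{z\in\operatorname{supp}\chi:\ |Z(z)-y_*|\le C_0Lr\}.
\]
We have $1_{\mathcal N}(z)\le(C_0Lr/|Z(z)-y_*|)^q$. H\"older's inequality and \eqref{eq:neg}, with $q$ close to $d$, give for every fixed $i\ge0$
\begin{equation}\label{eq:vol}
\E\bigl[L^i|\mathcal N|\bigr]\preceq r^d,\qquad
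\E\Bigl[L^i\int_{[-1,1]^d}1_{\mathcal N}(F_{j-1}(x'))\,dx'\Bigr]\preceq r^d.
\end{equation}

\medskip\noindent\emph{Step 2: the direction for $Z_j$.}
Put $Z^\ell=Z*K_\ell-(Z*K_\ell)(p)$ and $v^\ell=\chi\,\tau(Z^\ell)$. We take $v=v^\delta$. For fixed $n$, it is a smooth $\HH$-valued function of $Z|_{\mathcal B}$ with derivative of polynomial growth, so it lies in $\mathbb D^{1,2}$.

For $\ell\le2r$, the function $v^\ell$ is supported in $\mathcal N$. The vanishing moments of $K$ give, on the support of $\chi$,
\[
|\partial^aZ^\ell|\le CL\ell^{1-|a|}\quad(|a|\ge1),\qquad
|\partial^a(Z^\ell-Z^{2\ell})|\le CL\ell^{\alpha'-|a|}\quad(|a|\ge0).
\]
Let $\ell$ run through $\delta,2\delta,4\delta,\dots,\ell_*$, where $r\le\ell_*<2r$. By the chain rule and the mean value formula, for $\ell<\ell_*$,
\[
|\partial^av^{\ell_*}|\le CL^{|a|}r^{1-|a|},\qquad
|\partial^a(v^\ell-v^{2\ell})|\le CL^{|a|+1}\ell^{\alpha'-|a|}.
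\]
Interpolate each of these terms between $L^2$ and a Sobolev space of integer order $i>\sigma$, and sum over $\ell$. This gives
\[
\|v\|_\HH\le CL^{i+1}|\mathcal N|^{1/2}\bigl(r^{1-\sigma}+\delta^{\alpha'-\sigma}\bigr).
\]
By \eqref{eq:vol} and \eqref{eq:scales}, $\E\|v\|_\HH^2\preceq r^{2-2\alpha}+(r/\delta)^d=2\eps^{-2}$.

Next, $\mathsf Dv=\mathsf M\mathsf J$. Here $\mathsf J\colon\HH\to L^2(\mathcal B)$ is the restriction, which is Hilbert--Schmidt since $\sigma>d/2$, and $\mathsf M\colon L^2(\mathcal B)\to\HH$ is the bounded operator with kernel
\[
\chi(z)\,D\tau(Z^\delta(z))\,\bigl(K_\delta(z-z')-K_\delta(p-z')\bigr).
\]
By cyclicity, the trace can be computed in $L^2(\mathcal B)$:
\[
|\tr(\mathsf Dv\circ\mathsf Dv)|=|\tr(\mathsf{JMJM})|\le\|\mathsf{JM}\|_\HS^2\le C|\mathcal N|\delta^{-d}.
\]
Together with \eqref{eq:ibp} and \eqref{eq:vol}, this shows that
\begin{equation}\label{eq:divv}
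\E(\Div v)^2\preceq\eps^{-2}.
\end{equation}
Finally, where $\chi=1$, the error $e_1=v-\tau(Z-y_*)$ satisfies $|e_1|\le CL\delta^{\alpha'}1_{\mathcal N}$. Thus
\begin{equation}\label{eq:e1}
\E\int_{[-1,1]^d}|e_1\circ F_{j-1}|^2\preceq\delta^{2\alpha}r^d=\frac1{n\eps^2}.
\end{equation}

\medskip\noindent\emph{Step 3: the direction for $Z_{j+1}$.}
Condition on $Z$ and move the origin to $y_*$. We treat the components of $Z_{j+1}$ one at a time. Up to a constant factor, which we omit, each is $\Lambda^{-\sigma}\mathcal W$, where $\mathcal W$ is a white noise and $\Lambda=(1-\Delta)^{1/2}$. Define
\[
\mathsf A=\tau\cdot\nabla+\tfrac12\operatorname{div}\tau,\qquad
\mathsf B=\Lambda^\sigma(\tau\cdot\nabla)\Lambda^{-\sigma}-\mathsf A.
\]
The operator $\mathsf A$ is antisymmetric on $L^2(\R^d)$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\zeta=\xi-\xi'$. In Fourier variables, the kernel of $\mathsf B$ is a constant multiple of
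\[
\widehat\tau(\zeta)\cdot\Bigl[\xi'\Bigl(\frac{\langle\xi\rangle^\sigma}{\langle\xi'\rangle^\sigma}-1\Bigr)-\frac\zeta2\Bigr].
\]
The bracket is $O(|\zeta|)$ when $|\zeta|\le\langle\xi'\rangle$, and $O(|\zeta|^\sigma\langle\xi'\rangle^{1-\sigma})$ otherwise. Split $\mathsf B=\mathsf B_1+\mathsf B_2$ accordingly. Since $\alpha>1$, the function $\langle\xi'\rangle^{2-2\sigma}$ is integrable. Hence
\begin{gather*}
\sup_\xi\int|\mathsf B_1(\xi,\xi')|^2d\xi'\le C\int|\zeta|^2|\widehat\tau(\zeta)|^2d\zeta\le Cr^d,\\
\|\mathsf B_2\|_\HS^2\le C\int|\zeta|^{2\sigma}|\widehat\tau(\zeta)|^2d\zeta\le Cr^{2-2\alpha}.
\end{gather*}
Let $\mathsf P_R$ be the projection on the frequencies $|\xi|\le R$. By \eqref{eq:scales},
\begin{equation}\label{eq:B}
\|\mathsf P_{1/\delta}\mathsf B\|_\HS^2\le\frac C{\eps^2},\qquad
\|\Lambda^{-\sigma}(1-\mathsf P_{1/\delta})\mathsf B\|_\HS^2\le\frac C{n\eps^2}.
\end{equation}
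Again because $\alpha>1$, the operator $\Lambda^{-\sigma}\mathsf A$ is Hilbert--Schmidt. We can therefore choose $R$ so large that $\|\Lambda^{-\sigma}(\mathsf A-\mathsf P_R\mathsf A\mathsf P_R)\|_\HS^2\le1/n$. Set
\[
\mathsf C=\mathsf P_R\mathsf A\mathsf P_R+\mathsf P_{1/\delta}\mathsf B,\qquad w=-\Lambda^{-\sigma}\mathsf C\,\mathcal W.
\]
The operator $\mathsf C$ is Hilbert--Schmidt, so $w$ is $\HH$-valued and lies in $\mathbb D^{1,2}$. By \eqref{eq:ibp}, its antisymmetric part does not contribute to the divergence:
\begin{equation}\label{eq:divw}
\E(\Div w)^2=\|\mathsf C\|_\HS^2+\tr\mathsf C^2=\tfrac12\|\mathsf C+\mathsf C^*\|_\HS^2\le2\|\mathsf P_{1/\delta}\mathsf B\|_\HS^2\le C\eps^{-2}.
\end{equation}

The error $e_2=w+\tau\cdot\nabla\Lambda^{-\sigma}\mathcal W$ equals
\[
e_2=\Lambda^{-\sigma}\bigl[(1-\mathsf P_{1/\delta})\mathsf B+\mathsf A-\mathsf P_R\mathsf A\mathsf P_R\bigr]\mathcal W.
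\]
Its variance function $V(y)=\E e_2(y)^2$ does not depend on $Z$, and $\|V\|_1\le C/(n\eps^2)$ by \eqref{eq:B}. We also have $\|V\|_\infty\le C/\eps^2$. Indeed, the convolution kernel of $\Lambda^{-\sigma}$ lies in the Sobolev space of order one. Both $\mathsf A$ and $\mathsf P_R\mathsf A\mathsf P_R$ map this space to $L^2$ with norm $O(1)$, and $\mathsf P_{1/\delta}\mathsf B$ has operator norm $O(1/\eps)$.

For $1<q<\infty$, the density of $F_j(x')-y_*$ has $L^q$ norm at most $C(1+|F_{j-1}(x')-p|^{-d(1-1/q)})$. This is integrable in $x'$ by \eqref{eq:neg}. H\"older's inequality, with $q$ arbitrarily large, now gives
\begin{equation}\label{eq:e2}
\E\int_{[-1,1]^d}e_2(F_j(x')-y_*)^2\,dx'\le C_q\|V\|_1^{1-1/q}\|V\|_\infty^{1/q}\le C_q\frac{n^{1/q}}{n\eps^2}.
\end{equation}

\medskip\noindent\emph{Step 4: integration by parts.}
Collect the components of $w$ and $e_2$ into vectors, and return to the original coordinates. A dot denotes the derivative in the direction $(v,w)$. The two main terms cancel, and
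\[
\dot f=b_{j+1}\cdot\bigl(J_{j+1}\,e_1(F_{j-1})+e_2(F_j-y_*)\bigr)\qquad\text{on }[-1,1]^d.
\]
Let $\mathcal L_n$ be the log-likelihood. Given the network, the score $\dot{\mathcal L}_n$ is centered. In both models its variance is at most $Cne^{2\|f\|_\infty}\int\dot f^2$.

The variables $e^{\|f\|_\infty}$ and $\|J_h\|_\infty$ have moments of all orders. To see this, cover the range of $F_{h-1}$ by unit cubes and use stationarity and Fernique's theorem, layer by layer. By the Cauchy--Schwarz inequality, \eqref{eq:e1} and \eqref{eq:e2},
\begin{equation}\label{eq:score}
\E|\dot{\mathcal L}_n|\preceq1/\eps.
\end{equation}
Moreover, the Jacobian matrix of $v$ at $p$ is $DZ^\delta(p)=DZ(p)+O(L\delta^{\alpha'-1})$. Hence
\begin{equation}\label{eq:Tdot}
\dot T=2T+O(L^2\delta^{\alpha'-1}).
\end{equation}

Let $t=n^{-\eta}\eps$ and $\Delta_n=(T-\widehat T_n)/t$, and put $\Theta(\theta)=\E[\arctan\Delta_n\mid\theta]$. The function $\Theta$ is bounded. It is continuously differentiable in each of $Z_j$ and $Z_{j+1}$, for the $C^1$ norm on a compact set, when the other layers are fixed. The norms of these derivatives are bounded by a polynomial in the $\|J_h\|_\infty$, with coefficients depending on $n$. So \eqref{eq:ibp} applies in each of the two layers. Since
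\[
\dot\Theta=\E\Bigl[\frac{\dot T}{t(1+\Delta_n^2)}+\dot{\mathcal L}_n\arctan\Delta_n\Bigm|\theta\Bigr],
\]
we deduce from \eqref{eq:divv}, \eqref{eq:divw} and \eqref{eq:score} that
\[
\E\frac{\dot T}{1+\Delta_n^2}\le\frac{\pi t}2\bigl(\E|\Div v|+\E|\Div w|+\E|\dot{\mathcal L}_n|\bigr)\preceq n^{-\eta}.
\]
With \eqref{eq:Tdot}, this gives $\E[T\,1_{|\Delta_n|\le1}]\to0$. The variable $T$ is almost surely positive and does not depend on $n$, so $\P(|\Delta_n|\le1)\to0$. Only $Z_j$ and $Z_{j+1}$ were varied, so $\widehat T_n$ may depend on $H$ and on all the other layers. \qed

\subsection{Proof of Theorem \ref{th:wide}}

As in Section \ref{ssec:upper}, $M(x)$ is almost surely separated. Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors of $\R^d$. Near $x$, define
\[
s_h=\log\frac{M_h[\mathbf e_1]}{M_h[\mathbf e_2]}=\log\frac{|\partial_1F_{h-1}|^2}{|\partial_2F_{h-1}|^2}.
\]
This function can be computed from $M_h$ alone, and it involves only the layers before $h$. Its roughness will reveal which layers these are.

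For $i<h$, put $B_{h,i}=J_{h-1}\cdots J_{i+1}$ at $x$, an empty product being the identity. With $a_l=\partial_lF_{h-1}(x)$, define the quadratic form
\[
q_{h,i}(\zeta)=\frac4{\lambda_i(x)}\Bigl|B_{h,i}^\top\Bigl(\zeta_1\frac{a_1}{|a_1|^2}-\zeta_2\frac{a_2}{|a_2|^2}\Bigr)\Bigr|^2.
\]
For $i\ge h$, put $q_{h,i}=0$. Since $(B_{h,i}^\top a_1)\cdot\partial_1F_i(x)=|a_1|^2$ for $i<h$, we have, at $x$,
\begin{equation}\label{eq:q}
q_{h,i}\ne0\iff i<h,\qquad
q_{h,h-1}(\mathbf e_1)=\frac{4\lambda_h^{1/\alpha}}{\lambda_{h-1}M_h[\mathbf e_1]},\qquad
\lambda_1^{1/\alpha}=M_1[\mathbf e_1].
\end{equation}

\begin{lemma}\label{lem:second}
There is $\eta_0>0$, depending only on $\alpha$, with the following property. For every filter $\mu$, almost surely, as $\ell\to0$ through powers of $2$,
\[
\int K_{\sqrt\ell}(y-x)\Bigl(\ell^{1-\alpha}\int\mu(u)s_h(y+\ell u)\,du\Bigr)^2dy
=-c\,\Bigl\langle\sum_iq_{h,i}(\partial)\,M_i(x)[\cdot]^\alpha\Bigr\rangle_\mu+O(\ell^{\eta_0}).
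\]
\end{lemma}

\begin{proof}
We follow Steps 1 to 3 of Section \ref{ssec:est}, with $(\ell,\sqrt\ell)$ in place of $(\delta,r)$. Put $\gamma=\min(1,\alpha'-1)$ and $\rho_i'=DR_i\circ F_{i-1}$. Then $J_i=D\mathcal P_i(F_{i-1})+\rho_i'$, so $s_h(y)$ is a smooth function of $y$ and of the $\rho_i(y),\rho_i'(y)$ with $i<h$. After the rescaling $y=x+\sqrt\ell u$, the $C^{\alpha'-1}$ norms of $\rho_i$ and $\rho_i'$ are $O(\ell^{\alpha'/2})$ and $O(\ell^{(\alpha'-1)/2})$.

Let $\Gamma_i$ be the gradient of $s_h$ with respect to the matrix $J_i$, evaluated at $x$. Then $s_h$ is the sum of a smooth function, of $\sum_{i<h}\tr(\Gamma_i^\top\rho_i')$, and of a remainder whose rescaled $C^{\alpha'-1}$ norm is $O(\ell^{(\alpha'-1+\gamma)/2})$. Also, $DR_i$ is $\gamma$-H\"older. Replacing $F_{i-1}$ by $\Phi_{i,y}$ therefore changes $\rho'_i(y+\ell u)$ by $O(\ell^{\alpha'\gamma})$. The expression in large parentheses is thus
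\[
\sum_{i<h}\ell^{1-\alpha}\int\mu(u)\tr\bigl(\Gamma_i^\top DZ_i(\Phi_{i,y}(y+\ell u))\bigr)\,du
+O\bigl(\ell^{\alpha'-\alpha+\gamma/2}+\ell^{\alpha'\gamma+1-\alpha}\bigr).
\]
Both exponents in the error are positive when $\alpha'$ is close to $\alpha$.

The covariances of the entries of $DZ_i$ are given by $-\partial_a\partial_bk(v)$. This is a smooth function plus $-c\,\partial_a\partial_b|v|^{2\alpha}+O(|v|^{2\alpha})$. Its derivatives of order at most $2N$ are $O(|v|^{2\alpha-2-2N})$ near $0$. Hence the filtered entries satisfy \eqref{eq:cov}. After taking the entries of $\Gamma_i$ outside the integrals, Step 2 replaces the averaged products by their conditional means, with an error $\ell^{d/4-o(1)}$.

Within distance $O(\ell)$ of $y$, we have $D\Phi_{i,y}=DF_{i-1}(x)+O(\ell^{\gamma/2})$. Up to an error of this order, layer $i$ therefore contributes
\[
-c\,\Bigl\langle u\mapsto\sum_{a,b}(\Gamma_i^\top\Gamma_i)_{ab}\,\bigl(\partial_a\partial_b|\cdot|^{2\alpha}\bigr)(DF_{i-1}(x)u)\Bigr\rangle_\mu.
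\]
Finally,
\[
\Gamma_i=2B_{h,i}^\top\Bigl(\frac{a_1\mathbf e_1^\top}{|a_1|^2}-\frac{a_2\mathbf e_2^\top}{|a_2|^2}\Bigr)DF_{i-1}(x)^\top.
\]
By the chain rule, the function in brackets is $\lambda_iq_{h,i}(\partial)G_{i-1}[u]^\alpha=q_{h,i}(\partial)M_i[u]^\alpha$.
\end{proof}

We now apply Lemma \ref{lem:doob}, with $\A$ the set of all networks. Choose $\A_l$ with $\Pi(\A_l)\ge1-2^{-l}$ on which the following hold, with constants depending only on $l$.
\begin{itemize}
\item The depth and the widths are bounded.
\item On a fixed closed ball $B$ centered at $x$, the $J_h$ are bounded in $C^{s_0}$ and $M$ stays in a compact set of separated tuples.
\item The estimate of Lemma \ref{lem:second} holds uniformly, for the finitely many filters that Lemma \ref{lem:inv} associates with this compact set.
\end{itemize}
Define $\mathcal C_{n,l}$ as in Section \ref{ssec:upper}, with $e=n^{-\kappa/2}$, and take $\theta,\theta'\in\A_l\cap\mathcal C_{n,l}$ with $n$ large.

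By Lemma \ref{lem:inv}(i) and the H\"older bound, $H=H'$ and $M'_{\pi(h)}=M_h+O(e)$ on $B$. The permutation is the same throughout $B$, because the $M_h$ are continuous and stay apart. So $s'_{\pi(h)}=s_h+O(e)$ on $B$. The left-hand sides in Lemma \ref{lem:second}, for these two functions, differ by $O(e\ell^{2-2\alpha})$. Take $\ell$ of order $e^{1/(\eta_0+2\alpha-2)}$ and apply Lemma \ref{lem:inv}(ii). We obtain
\[
q'_{\pi(h),\pi(i)}=q_{h,i}+O(e^{\eta_1})\quad\text{for all }h,i,\qquad\eta_1=\frac{\eta_0}{\eta_0+2\alpha-2}.
\]
On $\A_l$, the nonzero forms $q_{h,i}$ are bounded away from zero. By the first part of \eqref{eq:q}, $\pi$ preserves the order, and so it is the identity. The other two parts give $\lambda'_h=\lambda_h+O(e^{\eta_1})$ by induction on $h$. Hence $G'_h(x)=G_h(x)+O(e^{\eta_1})$ for all $h<H$, by \eqref{eq:M}. The theorem follows for any $0<\kappa'<\kappa\eta_1/2$. \qed

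\begin{thebibliography}{99}\small

\bibitem{AD} K. Abraham and N. Deo. Deep Gaussian process priors for Bayesian inference in nonlinear inverse problems. arXiv:2312.14294.

\bibitem{AC} E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Ann. Statist.}, 37:2324--2350, 2009.

\bibitem{AS} E. Anderes and M. L. Stein. Estimating deformations of isotropic Gaussian random fields on the plane. \emph{Ann. Statist.}, 36:719--741, 2008.

\bibitem{BL} F. Bachoc and A. Lagnoux. Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280.

\bibitem{BD} D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.}, 33:882--886, 1962.

\bibitem{B} K. Burdzy. Some path properties of iterated Brownian motion. In \emph{Seminar on Stochastic Processes, 1992}, pages 67--87. Birkh\"auser, 1993.

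\bibitem{CR} I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737.

\bibitem{CM} M. Clerc and S. Mallat. Estimating deformations of stationary processes. \emph{Ann. Statist.}, 31:1772--1821, 2003.

\bibitem{DL} A. Damianou and N. D. Lawrence. Deep Gaussian processes. In \emph{Proceedings of AISTATS}, 2013.

\bibitem{F} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10:507--555, 1994.

\bibitem{FSH} G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. \emph{J. Mach. Learn. Res.}, 24(66):1--49, 2023.

\bibitem{FJM} G. Friesecke, R. D. James and S. M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.}, 55:1461--1506, 2002.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

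\bibitem{GP} X. Guyon and O. Perrin. Identification of space deformation using linear and superficial quadratic variations. \emph{Statist. Probab. Lett.}, 47:307--316, 2000.

\bibitem{IL} J. Istas and G. Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

\bibitem{J} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.}, 14:391--413, 1961.

\bibitem{MSH} A. Munk and J. Schmidt-Hieber. Nonparametric estimation of the volatility function in a high-frequency model corrupted by noise. \emph{Electron. J. Stat.}, 4:781--821, 2010.

\bibitem{N} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{U} I. Ustyuzhaninov, I. Kazlauskaite, M. Kaiser, E. Bodin, N. D. F. Campbell and C. H. Ek. Compositional uncertainty in deep Gaussian processes. In \emph{Proceedings of UAI}, 2020. arXiv:1909.07698.

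\bibitem{VZ} A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12:2095--2119, 2011.

\end{thebibliography}
\end{document}
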